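# When Potential Games are Not Enough: Limits of Price-of-Anarchy Optimization with Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the cost of a resource depends only on the number of its users, the linear program of Chandan, Paccagnan and Marden yields local cost functions that minimize the price-of-anarchy and also guarantee a pure Nash equilibrium. We ask whether this result extends to costs that depend on the *set* of users. The guarantee for coarse-correlated equilibria extends, but it can no longer be combined with the existence of pure equilibria.

Our lower bounds apply to every local design, budget-balanced or not, that guarantees a pure equilibrium for all action sets. We call such designs stable. For each fixed $\varepsilon>0$, we construct nondecreasing costs for which the optimal design has price-of-anarchy at most $1+\varepsilon$, while that of the best stable design diverges with the number of agents $n$. For supermodular costs, the largest ratio between the two optima is $\Theta((n-2)!)$. For weighted congestion games with resource-dependent weights, cost $x^p$ and $n\ge p$, the two optima are $((1+o(1))\,p/(e\ln p))^p$ and $((1+o(1))\,p/\ln p)^p$ as $p\to\infty$.

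## I. Introduction

A multiagent system can be coordinated by giving each agent a local cost function and letting the agents settle at an equilibrium. The designer usually has two goals. Every equilibrium should be efficient, as measured by the price-of-anarchy. A pure Nash equilibrium should also exist, so that there is an allocation at which the agents can remain.

For local resource allocation games, Chandan, Paccagnan and Marden [1] meet both goals at once. They solve one linear program for each resource type and obtain distribution rules with optimal price-of-anarchy. By generalized smoothness, the guarantee covers all coarse-correlated equilibria. By Rosenthal's theorem [2], a pure equilibrium exists.

Their model is anonymous: a resource counts its users but does not distinguish them. Agents often differ, however. A job may be long on one machine and short on another. It is therefore natural to seek the same theorem for costs that depend on the set of users. This paper shows that no such theorem holds, even approximately.

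### A. Related Works

The smoothness framework is due to Roughgarden [3], and its primal-dual interpretation was developed in [4], [5]. Optimal local rules for anonymous costs are derived in [1], [6]. Interventions that use the whole instance are studied in [7] for unweighted games and in [8] for weighted games.

Gopalakrishnan, Marden and Wierman [10], extending [9], proved that the distribution rules guaranteeing a pure equilibrium are exactly the generalized weighted Shapley values of arbitrary ground functions. Their theorem is the one substantial external result that we use. It does not address efficiency.

The efficiency of these rules has been studied under *budget balance*, where the shares must add up to the cost. Klimm and Schmand [11] treat set-dependent costs. Closest to our work, Gkatzelis, Kollias and Roughgarden [12] consider weighted games with cost $x^p$. They show that the Shapley value, with price-of-anarchy $\Theta(p)^p$, is the best budget-balanced rule that guarantees a pure equilibrium. Proportional sharing offers no such guarantee and achieves $\Theta(p/\ln p)^p$ [13].

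That separation relies on budget balance: Theorem 5 below attains the latter rate with a potential game. Without budget balance the ground function is free, and the optimal rules of [1], [6] exploit this freedom. To our knowledge, no separation was known for this larger design space.

### B. Our Contributions

We call a design *stable* if it guarantees a pure equilibrium for all action sets.

1. We extend the linear program of [1] to set-dependent costs (Theorem 1), and give a method for bounding all stable designs from below (Theorem 2). The first is governed by reversible Markov chains, while the second admits irreversible ones.
2. For each fixed $\varepsilon$, we construct a single nondecreasing resource type with optimal price-of-anarchy at most $1+\varepsilon$, for which the best stable design has a price-of-anarchy that diverges with $n$ (Theorem 3).
3. For supermodular costs, we show that the worst-case loss from requiring stability is $\Theta((n-2)!)$ (Theorem 4).
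4. For weighted congestion games with resource-dependent weights, cost $x^p$ and $n\ge p$, we show that the loss is $e^{(1+o(1))p}$ (Theorem 5).

The longer proofs appear in the appendix.

## II. Problem Statement

Let $N=\{1,\dots,n\}$, $n\geq 2$, be the set of agents. We write $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$, and $w(S)=\sum_{i\in S}w_i$ for a vector $w$.

A *type* is a function $c:2^N\to\mathbb R$ with $c(\emptyset)=0$ and $c(S)>0$ otherwise. It is *anonymous* if $c(S)$ depends only on $|S|$. It is *supermodular* if $c(S\cup T)+c(S\cap T)\ge c(S)+c(T)$ for all $S,T$. A supermodular type is nondecreasing and satisfies $c(S)\ge\sum_{i\in S}c(\{i\})$.

A *distribution rule* $f$ specifies a real number $f(i,S)$ for each $i\in S\subseteq N$. A *design* for a family of types $\mathcal C$ assigns a rule $f^c$ to each $c\in\mathcal C$. A game consists of a finite resource set $\mathcal R$, a type $c_r\in\mathcal C$ and a value $v_r\ge0$ for each resource, and action sets $\mathcal A_i\subseteq2^{\mathcal R}$. If $S_r(a)$ denotes the set of users of $r$ in allocation $a$, the system cost and local costs are

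$$C(a)=\sum_{r\in\mathcal R}v_r\,c_r(S_r(a)),\qquad J_i(a)=\sum_{r\in a_i}v_r\,f^{c_r}(i,S_r(a)).$$

A distribution over allocations is a *coarse-correlated equilibrium* if $\mathbb E J_i(a)\le\mathbb E J_i(a_i',a_{-i})$ for all $i$ and $a_i'\in\mathcal A_i$. A pure Nash equilibrium is the case of a point mass. For either notion, the price-of-anarchy of a design is the least $\alpha\le\infty$ such that $\mathbb E\,C(a)\le\alpha\min_{a'}C(a')$ for every equilibrium of every game.

A design is *stable* if all its games have a pure Nash equilibrium. We call $f$ a *potential rule* if $f(i,S)=\Phi(S)-\Phi(S-i)$ for some $\Phi$. A design made of potential rules is stable, because $\sum_r v_r\Phi^{c_r}(S_r(a))$ is an exact potential.

We compare two quantities:

- $\mathrm{PoA}^{\rm cce}(\mathcal C)$, the infimum over **all** designs of the price-of-anarchy of **coarse-correlated** equilibria;
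- $\mathrm{PoA}^{\rm st}(\mathcal C)$, the infimum over **stable** designs of the price-of-anarchy of **pure** equilibria.

Stable designs are thus judged on the smaller set of equilibria, which can only favor them. Our questions are the following:

1. How can each quantity be bounded from below?
2. How much larger than $\mathrm{PoA}^{\rm cce}$ can $\mathrm{PoA}^{\rm st}$ be?

## III. Generalized Smoothness with Heterogeneous Agents

For a rule $f$ and sets $S,T\subseteq N$, define

$$\Delta_i^f(S,T)=f(i,S+i)\big(\mathbf 1[i\in T]-\mathbf 1[i\in S]\big),\qquad \Delta^f=\sum_{i\in N}\Delta^f_i .$$

Thus $\Delta^f_i$ is the change in agent $i$'s share when it alone switches from its membership in $S$ to its membership in $T$. We say that $f$ is *$\alpha$-smooth* for $c$ if

$$\Delta^f(S,T)\le\alpha\,c(T)-c(S)\qquad\forall S,T\subseteq N. \tag{1}$$

Suppose every rule of a design is $\alpha$-smooth. Summing (1) over the resources gives

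$$\sum_i\big[J_i(a'_i,a_{-i})-J_i(a)\big]\le\alpha\, C(a')-C(a).$$

This is generalized smoothness [1] with parameters $(\alpha,0)$. Taking expectations shows that the price-of-anarchy of coarse-correlated equilibria is at most $\alpha$.

All our lower bounds are realized by the following games.

**Lemma 1.** *Fix a design and $L>0$. Let $\theta\ge0$ be a nonzero, finitely supported vector indexed by triples $(c,S,T)$ with $S\cup T\ne\emptyset$. Suppose that*

$$\sum\theta(c,S,T)\,\Delta_i^{f^c}(S,T)\ge0\quad\forall i,\qquad \sum\theta(c,S,T)\big(c(S)-L\,c(T)\big)\ge0. \tag{2}$$

*Then the price-of-anarchy of pure equilibria is at least $L$.*

*Proof.* For each triple in the support, create a resource of type $c$ and value $\theta(c,S,T)$. Agent $i$ has two actions: $a_i$ contains the resources with $i\in S$, and $a_i'$ contains those with $i\in T$. By (2), $a$ is a pure equilibrium and $C(a)\ge L\,C(a')$. Since $C(a)+C(a')>0$, we also have $C(a)>0$. ∎

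A random pair of sets $(S,T)$ is *balanced* if

$$\Pr[S=R,\ i\in T]=\Pr[S=R+i,\ i\notin T]\qquad\forall R\subseteq N,\ i\notin R. \tag{3}$$

**Theorem 1.** *Let $\alpha(c)$ be the value of the linear program that minimizes $\alpha$ over $(f,\alpha)$ subject to (1). Then*

$$\alpha(c)=\max\Big\{\frac{\mathbb E\,c(S)}{\mathbb E\,c(T)}:(S,T)\text{ balanced},\ \mathbb E\,c(T)>0\Big\}.$$

*For every family $\mathcal C$,*

$$\mathrm{PoA}^{\rm cce}(\mathcal C)=\sup_{c\in\mathcal C}\alpha(c)\le\mathrm{PoA}^{\rm st}(\mathcal C),$$

*with equality if all types in $\mathcal C$ are anonymous.*

*Proof.* A large constant rule is feasible for large $\alpha$, and $S=T=N$ forces $\alpha\ge1$. Hence strong duality holds. The dual maximizes $\sum\theta(S,T)c(S)$ over $\theta\ge0$, subject to $\sum\theta(S,T)c(T)=1$ and one equation for each variable $f(i,R+i)$. That equation is (3), which proves the formula.

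A balanced pair satisfies $\mathbb E\Delta^f_i=0$ for every $f$ and $i$. Apply Lemma 1 to an optimal pair, discarding any mass on $(\emptyset,\emptyset)$. It shows that every design has price-of-anarchy at least $\alpha(c)$, even for pure equilibria. The optimal primal solutions give the matching upper bound on $\mathrm{PoA}^{\rm cce}$.

If $c$ is anonymous, averaging an optimal rule over all permutations of $N$ gives an optimal rule that depends only on $|S|$. This is a potential rule. ∎

In the anonymous case, setting $(x,y,z)=(|S|,|T|,|S\cap T|)$ and $\rho=1/\alpha$ recovers the design program of [1].

## IV. Lower Bounds for Stable Designs

Let $S^{i,T}=(S-i)\cup(T\cap\{i\})$. Given $\nu\in\mathbb R^n_{>0}$, call a random pair $(S,T)$ *$\nu$-stationary* if

$$\mathbb E\sum_i\nu_i\big[\Phi(S^{i,T})-\Phi(S)\big]=0\qquad\forall\,\Phi:2^N\to\mathbb R. \tag{4}$$

Imagine that each agent $i$, at rate $\nu_i$, copies its membership from a target set $T$ that may depend on the current set $S$. Condition (4) says that the law of $S$ is stationary for this process. Condition (3) is detailed balance, which is stronger.

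We use the following result, written for costs instead of utilities.

**Fact** ([10, Theorem 1 and Table 1]). *For every stable design there are weights $\omega\in\mathbb R^n_{>0}$ and an ordered partition $(N_1,\dots,N_m)$ of $N$, both common to all types, and real numbers $q_B^c$, such that*

$$f^c(i,S)=\sum_{B\subseteq S:\ i\in\bar B}\frac{\omega_i}{\omega(\bar B)}\,q^c_B .$$

*Here $\bar B$ is the intersection of $B$ with the first block $N_j$ that it meets.*

**Theorem 2.** *Let $\mathcal C$ be finite and $L>0$. Suppose that for every $\nu\in\mathbb R^n_{>0}$ there are a type $c\in\mathcal C$ and a $\nu$-stationary pair with $\mathbb E\,c(S)>0$ and $\mathbb E\,c(S)\ge L\,\mathbb E\,c(T)$. Then $\mathrm{PoA}^{\rm st}(\mathcal C)\ge L$.*

*Proof.* Let $\theta$ range over probability vectors on the triples of Lemma 1, and $\beta$ over probability vectors on $\{0,\dots,n\}$. For a design $\mathbf f$, set

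$$F(\mathbf f,\beta)=\max_\theta\sum\theta(c,S,T)\Big[\beta_0\big(c(S)-Lc(T)\big)+\sum_{i\in N}\beta_i\Delta_i^{f^c}(S,T)\Big].$$

This function is continuous in $(\mathbf f,\beta)$.

Suppose first that $f^c(i,S)=\omega_i(\Phi^c(S)-\Phi^c(S-i))$ for all $c$, with $\omega>0$, and that $\beta>0$. Then $\Delta_i^{f^c}(S,T)=\omega_i(\Phi^c(S^{i,T})-\Phi^c(S))$. Take the type and pair provided for $\nu_i=\beta_i\omega_i$, and let $\theta$ be their law conditioned on $S\cup T\neq\emptyset$. By (4), $F(\mathbf f,\beta)\ge0$.

Every stable design is a limit of designs of this form. Indeed, with the data of the Fact, put

$$\omega_i^t=t^j\omega_i\quad(i\in N_j),\qquad \Phi^c_t(S)=\sum_{\emptyset\ne B\subseteq S}\frac{q_B^c}{\omega^t(B)}.$$

Then $\omega^t_i(\Phi^c_t(S)-\Phi^c_t(S-i))\to f^c(i,S)$ as $t\downarrow0$.

By continuity, $F(\mathbf f,\beta)\ge0$ for every stable $\mathbf f$ and every $\beta$. The minimax theorem gives a single $\theta$ satisfying (2), and Lemma 1 applies. ∎

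### A. Stationary Pairs from Trees

Consider a finite rooted tree whose non-root nodes are labeled by agents. For a node $u$, let $S_u$ be the set of labels on the path from the root to $u$, and let $T_u$ be the set of labels of its children. The tree is *$\nu$-increasing* if siblings have distinct labels, and the labels along every path from the root are distinct and have nondecreasing $\nu$.

**Lemma 2.** *For every $\nu$-increasing tree there are a $\nu$-stationary pair $(S,T)$ and a random node $U$ such that $S\supseteq S_U$ and $T\subseteq T_U$. Moreover, for each node $z$ with parent $u$,*

$$\Pr[U\text{ lies in the subtree of }z]=\frac{\Pr[U=u]}{|S_z|}. \tag{5}$$

**Corollary 1.** *Let $c$ be nondecreasing, and let $i_1,\dots,i_m$ be distinct agents with $\nu_{i_1}\le\dots\le\nu_{i_m}$. There is a $\nu$-stationary pair with*

$$\mathbb E\,c(S)\ge\frac{c(\{i_1,\dots,i_m\})}{(m+1)!},\qquad \mathbb E\,c(T)\le\sum_{j=1}^m\frac{j\,c(\{i_j\})}{(j+1)!}.$$

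*Proof.* Apply Lemma 2 to the path labeled $i_1,\dots,i_m$. Let $\Pi_j$ be the probability that $U$ has depth at least $j$. By (5), $\Pi_{j-1}-\Pi_j=j\,\Pi_j$, so $\Pi_j=1/(j+1)!$. At depth $j-1$, which has probability $j/(j+1)!$, we have $T\subseteq\{i_j\}$. At depth $m$, we have $S\supseteq\{i_1,\dots,i_m\}$ and $T=\emptyset$. ∎

### B. An Illustrative Example: One Heavy Agent

An irreversible process can wait until many cheap agents are present and only then bring in an expensive one. The following example turns this observation into a factorial gap.

Let $n\ge3$. Define $\varphi(0)=0$ and $\varphi(x+1)=1+x\varphi(x)$, so that $\varphi(x)=(x-1)!\sum_{j=0}^{x-1}1/j!$ for $x\geq1$. Put

$$A_n=1+(n-2)\varphi(n-1),\qquad M=n\varphi(n)+A_n .$$

For each $h\in N$, give the *heavy* agent $h$ weight $w_h=1$, and give the other, *light*, agents weight $1/(n+1)!$. For $K>0$, let

$$b_h(S)=w(S)+M\binom{|S|}{2},\qquad c_h(S)=b_h(S)+K\,\mathbf 1[S=N].$$

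The types in $\mathcal C=\{c_h:h\in N\}$ are supermodular.

*Stable designs.* Given $\nu$, choose $h$ with the largest $\nu_h$ and apply Corollary 1 with $m=n$ and $i_n=h$. Since $\sum_j j/(j+1)!\le1$, we obtain $\mathbb E\,c_h(S)\ge K/(n+1)!$ and $\mathbb E\,c_h(T)\le(n+1)/(n+1)!$. By Theorem 2,

$$\mathrm{PoA}^{\rm st}(\mathcal C)\ge K/(n+1). \tag{6}$$

*Unrestricted designs.* Let $g(h,S)=1$. For a light agent $i$, let $g(i,S)=\varphi(|S|-1)\,\mathbf 1[h\in S]$. We claim that

$$\Delta^g(S,T)\le b_h(T)-A_n\mathbf 1[S=N].$$

If $|T|\ge2$, this holds because $\Delta^g\le n\varphi(n)$ and $b_h(T)\ge M$. If $h\notin S$, it holds because $\Delta^g=\mathbf 1[h\in T]$.

Otherwise $|T|\le 1$, and $S$ consists of $h$ and $x$ light agents. The heavy agent contributes $\mathbf 1[h\in T]-1$ to $\Delta^g$. The light agents contribute:

- $-x\varphi(x)$, if $T$ contains no light agent;
- $-(x-1)\varphi(x)$, if $T$ contains a light agent of $S$;
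- $\varphi(x+1)-x\varphi(x)=1$, if $T$ contains a light agent outside $S$.

Thus $\Delta^g\le\mathbf 1[h\in T]\le b_h(T)$. When $S=N$, the last case cannot occur, and $\Delta^g\le b_h(T)-A_n$. This proves the claim.

Some constant rule $\gamma$ is $\alpha_0$-smooth for $b_h$, with $\alpha_0$ depending only on $n$. Hence $(K/A_n)g+\gamma$ is $(K/A_n+\alpha_0)$-smooth for $c_h$.

When $c_h$ is the only type, this rule is stable. Agent $h$ has a best action that does not depend on the others. Once that action is fixed, the light agents play a congestion game. Using Theorem 1, we conclude that

$$\mathrm{PoA}^{\rm cce}(\mathcal C)\le\max_h\mathrm{PoA}^{\rm st}(\{c_h\})\le K/A_n+\alpha_0. \tag{7}$$

As $K\to\infty$, the ratio of the bounds in (6) and (7) tends to

$$\frac{A_n}{n+1}=(e-o(1))\,(n-2)!,$$

which is already $11/5$ for four agents. In particular, the type-by-type optimization of [1] fails for stable designs. Each type has a good stable rule, but these rules give priority to different agents.

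## V. The Cost of Guaranteeing Pure Equilibria

### A. Near-Optimal versus Unbounded

In the example above, both optima are large. The next result shows that stability can be costly even with a single type, and even when an almost perfect design exists.

**Theorem 3.** *There is an absolute constant $\kappa>0$ with the following property. For every $\varepsilon\in(0,1]$ and all $n\ge n_0(\varepsilon)$, there is a nondecreasing type $c$ such that*

$$\mathrm{PoA}^{\rm cce}(\{c\})\le1+\varepsilon,\qquad \mathrm{PoA}^{\rm st}(\{c\})\ge\exp\Big(\kappa\Big(\frac{\varepsilon^2\ln n}{\ln\ln n}\Big)^{1/3}\Big).$$

The agents are the vertices of a graph with large girth and chromatic number. The cost penalizes sets that contain many vertices of one short path. Because of the girth, such a path is determined by its endpoints, so each interior agent can be charged on the basis of the other users. Because of the chromatic number, every $\nu$ admits a deep $\nu$-increasing tree.

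The tree is modeled on adaptivity-gap examples for stochastic probing [14]. The rule adapts the leave-one-out argument behind sample compression [15].

### B. Supermodular Costs

Supermodular costs are the set-dependent counterpart of convex costs. For them, the example of Section IV-B is worst possible up to a constant.

**Theorem 4.** *Let $\Gamma_n$ be the supremum of $\mathrm{PoA}^{\rm st}(\mathcal C)/\mathrm{PoA}^{\rm cce}(\mathcal C)$ over all families of supermodular types on $n$ agents with $\mathrm{PoA}^{\rm cce}(\mathcal C)<\infty$. For all sufficiently large $n$,*

$$(e-o(1))\,(n-2)!\ \le\ \Gamma_n\ \le\ 6e\,(n-2)!.$$

### C. Weighted Congestion Games

For an integer $p\ge2$, let $\mathcal W_p$ consist of all types $c(S)=w(S)^p$ with $w\in\mathbb R^n_{>0}$. Different resources may use different weight vectors. This family includes load balancing on unrelated machines, where $C^{1/p}$ is the $\ell_p$ norm of the loads.

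**Theorem 5.** *As $p\to\infty$, uniformly over $n\ge p$,*

$$\mathrm{PoA}^{\rm cce}(\mathcal W_p)^{1/p}=(1+o(1))\frac{p}{e\ln p},\qquad \mathrm{PoA}^{\rm st}(\mathcal W_p)^{1/p}=(1+o(1))\frac{p}{\ln p}.$$

The first expression is also the growth rate of the $p$-th root of the $p$-th Bell number, the NP-hardness threshold of [7]. The second is the rate of weighted congestion games with no intervention [13]. At this scale, unrestricted local designs reach the computational limit, while stable ones do no better than the untolled rate. The lower bound for stable designs uses resource-dependent weights, and we do not claim it for weights that are common to all resources.

## VI. Conclusions

The design theorem of [1] delivers optimal efficiency and pure equilibria together. With set-dependent costs, the optimal efficiency is still given by one linear program per type, now of exponential size. Requiring pure equilibria, however, can turn a guarantee of $1+\varepsilon$ into an unbounded one. The extension of generalized smoothness to coarse-correlated equilibria is therefore essential in this setting.

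We do not know whether the growth rate in Theorem 3 is optimal. We also do not know whether a bounded-versus-unbounded separation occurs for supermodular costs.

## References

[1] R. Chandan, D. Paccagnan, and J. R. Marden, "When smoothness is not enough: Toward exact quantification and optimization of the price-of-anarchy," arXiv:1904.10915, 2019. Extended version: arXiv:1911.07823.

[2] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *International Journal of Game Theory*, 1973.

[3] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, 2015.

[4] U. Nadav and T. Roughgarden, "The limits of smoothness: A primal-dual framework for price of anarchy bounds," in *WINE*, 2010.

[5] V. Bilò, "A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games," arXiv:1110.5439.

[6] D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden, "Optimal taxes in atomic congestion games," arXiv:1911.09806.

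[7] D. Paccagnan and M. Gairing, "In congestion games, taxes achieve optimal approximation," arXiv:2105.07480.

[8] M. Fischer, M. Gairing, and D. Paccagnan, "Fair interventions in weighted congestion games," arXiv:2311.16760.

[9] H.-L. Chen, T. Roughgarden, and G. Valiant, "Designing network protocols for good equilibria," *SIAM Journal on Computing*, 2010.

[10] R. Gopalakrishnan, J. R. Marden, and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," *Mathematics of Operations Research*, 2014. arXiv:1402.3610.

[11] M. Klimm and D. Schmand, "Sharing non-anonymous costs of multiple resources optimally," arXiv:1412.4456.

[12] V. Gkatzelis, K. Kollias, and T. Roughgarden, "Optimal cost-sharing in general resource selection games," *Operations Research*, 2016.

[13] S. Aland, D. Dumrauf, M. Gairing, B. Monien, and F. Schoppmann, "Exact price of anarchy for polynomial congestion games," *SIAM Journal on Computing*, 2011.

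[14] A. Gupta, V. Nagarajan, and S. Singla, "Adaptivity gaps for stochastic probing: Submodular and XOS functions," in *SODA*, 2017.

[15] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[16] P. Erdős, "Graph theory and probability," *Canadian Journal of Mathematics*, 1959.

[17] I. Caragiannis and A. Fanelli, "An almost ideal coordination mechanism for unrelated machine scheduling," *Theory of Computing Systems*, 2019.

## Appendix

### Proof of Lemma 2

Normalize $\nu(N)=1$. For a node $z$ labeled $i$, put $\tau_z=\nu(S_z)/(|S_z|\,\nu_i)$. Since the tree is $\nu$-increasing, $\tau_z\le1$.

Define a Markov chain on the states $(u,S)$ with $S\supseteq S_u$. In one step, draw $T\subseteq T_u$ by including the label of each child $z$ with probability $\tau_z$. Independently, draw an agent $i$ from $\nu$. Replace $S$ by $S^{i,T}$ and move the node as follows:

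- if $i\in T$, move to the child of $u$ labeled $i$;
- if $i\in S_u$, move to the parent of the node labeled $i$ on the path to $u$;
- otherwise, stay at $u$.

The first two cases are disjoint, and each case preserves $S\supseteq S_u$.

Let $(U,S)$ follow a stationary distribution of this finite chain, and let $T$ be the set drawn in the next step. Then $\mathbb E\sum_i\nu_i\Phi(S^{i,T})=\mathbb E\Phi(S)$, which is (4).

Let $z$ have label $i$ and parent $u$. In one step, the node enters the subtree of $z$ with probability $\Pr[U=u]\,\tau_z\nu_i$. From anywhere in that subtree, it leaves exactly when the drawn agent belongs to $S_z$, which has probability $\nu(S_z)$. Equating the two flows gives (5). ∎

### Preliminaries to the Proof of Theorem 3

**Lemma 3** (Erdős [16]). *For all large $k$ and all $n\ge k^{20k}$, there is a graph on $n$ vertices with girth greater than $2k$ and chromatic number greater than $2k^3$.*

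*Proof.* Take a random graph on $m=k^{20k}$ vertices with edge probability $k^6/m$. The expected number of cycles of length at most $2k$ is at most $2k\cdot k^{12k}=o(m)$. For $a=\lceil3m\ln m/k^6\rceil$, an independent set of size $a$ exists with probability at most $(me^{-k^6(a-1)/(2m)})^a=o(1)$.

Delete one vertex from each short cycle. With positive probability, the remaining graph has at least $m/2$ vertices and chromatic number at least $m/(2a)=\Omega(k^5/\ln k)$. Add isolated vertices to reach $n$. ∎

Fix such a graph on $N$, with $k\ge3$. Call a path *short* if it has at most $k$ vertices. By the girth condition, a short path is determined by its endpoints. For an integer $q\ge2$, define

$$H(S)=\max_{P\text{ short}}|P\cap S|,\qquad \delta=\Big(\frac{\varepsilon^2}{32q^3}\Big)^q,\qquad c(S)=|S|+\delta H(S)^q .$$

This is a nondecreasing type.

**Lemma 4.** $\alpha(c)\le1+\varepsilon$.

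*Proof.* Put $\eta=\varepsilon/(4q)$, so that $\delta=(\eta^2/(2q))^q$. For $R\ne\emptyset$, let $\mathcal P(R)$ be the set of short paths whose endpoints lie in $R$, including single vertices. Then $|\mathcal P(R)|\le|R|^2$. Trimming a path shows that $H(R)$ is attained in $\mathcal P(R)$.

Let $\mu_R$ be the distribution on $\mathcal P(R)$ given by

$$\mu_R(P)=\frac{e^{\eta|P\cap R|}}{Z(R)},\qquad Z(R)=\sum_{P\in\mathcal P(R)}e^{\eta|P\cap R|}.$$

Set $g(i,\{i\})=0$ and, for $|S|\geq2$,

$$g(i,S)=H(S-i)^{q-1}\Pr_{P\sim\mu_{S-i}}[i\in P].$$

Consider the rule $f=1+\delta q\,g$. We show that

$$\Delta^f(S,T)\le c(T)-(1-\varepsilon/2)\,c(S). \tag{8}$$

This suffices, since $f/(1-\varepsilon/2)$ is then $(1+\varepsilon)$-smooth.

If $S=\emptyset$, then $\Delta^f=|T|$ and (8) holds. Otherwise, write $s=|S|$ and $H=H(S)$, and let $P\sim\mu_S$.

For $i\notin S$, we have $g(i,S+i)=H^{q-1}\Pr[i\in P]$. For $i\in S$, any path in $\mathcal P(S)$ with $i$ in its interior also belongs to $\mathcal P(S-i)$, where its weight is multiplied by $e^{-\eta}$. Moreover, $Z(S-i)\le Z(S)$ and $H(S-i)\ge H-1$. Therefore

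$$g(i,S)\ge\zeta\,H^{q-1}\Pr[i\text{ is interior to }P],\qquad \zeta=e^{-\eta}(1-1/H)^{q-1}\in[0,1].$$

At least $|P\cap S|-2-|P\cap S\cap T|$ interior vertices of $P$ lie in $S\setminus T$. Hence

$$\Delta^g(S,T)\le H^{q-1}\Big[\mathbb E|P\cap T|-\zeta\big(\mathbb E|P\cap S|-2\big)\Big].$$

We use three estimates. First, $|P\cap T|\le H(T)$. Second, $(1-\zeta)H\le\eta H+q-1$. Third, the entropy of $\mu_S$ equals $\ln Z(S)-\eta\,\mathbb E|P\cap S|$ and is at most $2\ln s$, while $\ln Z(S)\ge\eta H$. This gives

$$H-\frac{2\ln s}{\eta}\le\mathbb E|P\cap S|\le H.$$

With $D=q+1+2\ln s/\eta$, these estimates yield

$$q\,\Delta^g\le qH^{q-1}\big(H(T)-H\big)+qH^{q-1}(\eta H+D).$$

By convexity, the first term is at most $H(T)^q-H^q$. The second is at most $2q\eta\max\{H,D/\eta\}^q$, and $2q\eta=\varepsilon/2$. Finally,

$$\frac D\eta\le\frac{2q}{\eta^2}\Big(1+\frac{\ln s}q\Big)\le\frac{2q}{\eta^2}\,s^{1/q},$$

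so $\delta\max\{H,D/\eta\}^q\le\max\{\delta H^q,s\}\le c(S)$. Since $\Delta^f=|T|-s+\delta q\Delta^g$, inequality (8) follows. ∎

**Lemma 5.** $\mathrm{PoA}^{\rm st}(\{c\})\ge\delta k^q/(6k^2)$.

*Proof.* Fix $\nu$, list the agents in nondecreasing order of $\nu$, and put $b=2k^2$. Define ranks from the last agent to the first. An agent with fewer than $b$ later neighbors has rank 1. Any other agent has rank one more than the $b$-th largest rank among its later neighbors.

Each agent has fewer than $b$ later neighbors of its own rank. The agents of one rank can therefore be colored greedily with $b$ colors. Since the chromatic number exceeds $kb$, some agent has rank at least $k+1$.

An agent of rank at least $j+1\geq 2$ has $b$ later neighbors of rank at least $j$. Starting from an agent of rank at least $k+1$ as the unlabeled root, we obtain a complete $b$-ary $\nu$-increasing tree of depth $k$. For each leaf $u$, the set $S_u$ is a path with $k$ vertices. Each $T_u$ consists of at most $b$ neighbors of a single vertex.

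Apply Lemma 2. For a non-leaf node $u$, summing (5) over its children shows that $U$ lies in the subtree of $u$ with probability at least $(b/k)\Pr[U=u]$. Subtrees rooted at the same depth are disjoint, so each depth below $k$ has probability at most $k/b$. Thus $U$ is a leaf with probability at least $1-k^2/b=1/2$, and $\mathbb E\,c(S)\ge\delta k^q/2$.

If a short path contains two neighbors of a vertex, uniqueness of short paths forces them to be at distance two along it. It therefore cannot contain three. Hence $H(T)\le2$ and $c(T)\le b+\delta2^q\le3k^2$. Theorem 2 completes the proof. ∎

### Proof of Theorem 3

Let $k=\lceil\ln n/(40\ln\ln n)\rceil$ and $q=\lfloor(\varepsilon^2k/100)^{1/3}\rfloor$. For $n\ge n_0(\varepsilon)$, we have $k^{20k}\le n$ and $q\ge2$, so the construction applies. Lemma 4 and Theorem 1 give $\mathrm{PoA}^{\rm cce}(\{c\})\le1+\varepsilon$.

Since $\delta k^q\ge(100/32)^q\ge e^q$, Lemma 5 gives $\mathrm{PoA}^{\rm st}(\{c\})\ge e^q/(6k^2)$. For large $n$ this is at least $e^{q/2}$, which has the stated form. ∎

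### Preliminaries to the Proofs of Theorems 4 and 5

**Lemma 6.** *For every type $c$ and every set $B$ of size $s\ge1$,*

$$c(B)\le e\,(s-1)!\;\alpha(c)\sum_{i\in B}c(\{i\}).$$

*Proof.* Draw $x\in\{0,\dots,s\}$ with probability $1/(Z\,x!)$, where $Z$ normalizes. Let $S$ be a uniform $x$-subset of $B$. Let $T$ be a uniform singleton from $B\setminus S$, or the empty set if $S=B$.

For $R\subseteq B$ and $i\in B\setminus R$, both sides of (3) equal $(s-|R|-1)!/(Z\,s!)$. In all other cases both vanish. The pair is therefore balanced. Furthermore,

$$\mathbb E\,c(S)\ge\frac{c(B)}{Z\,s!},\qquad \mathbb E\,c(T)\le\frac{e}{Zs}\sum_{i\in B}c(\{i\}).$$

The claim follows from Theorem 1. ∎

### Proof of Theorem 4

The lower bound follows from (6) and (7).

For the upper bound, put $Q=e(n-2)!\,\mathrm{PoA}^{\rm cce}(\mathcal C)$. It suffices to give each $c\in\mathcal C$ a $6Q$-smooth potential rule. Let $w_i=c(\{i\})$, so that $w(T)\le c(T)$. By Lemma 6,

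$$c(S)\le Q\,w(S)\quad(S\ne N),\qquad c(N)\le nQ\,w(N). \tag{9}$$

If $c(N)\le Q\,w(N)$, the potential rule $f(i,S)=Qw_i$ is $Q$-smooth. Assume from now on that $c(N)>Q\,w(N)$.

We claim that $c(B)\ge n\,w(N)$ whenever $|B|\ge n/2$. Suppose this fails for some $B$. Let $T$ equal $B$ with probability $1/2$, and a uniform singleton of $N$ otherwise. Independently of $T$, let $S$ have independent coordinates with $\Pr[i\in S]=\Pr[i\in T]$. This pair is balanced, with $\mathbb E\,c(T)\le n\,w(N)$ and $\Pr[S=N]\ge2^{-n}n^{-n/2}$. For large $n$, Theorem 1 then gives

$$c(N)\le2^nn^{n/2+1}\alpha(c)\,w(N)\le Q\,w(N),$$

a contradiction.

Now use the potential $\Phi(S)=w(S)+\frac12w(N)\mathbf 1[S=N]$, whose rule is $f(i,S)=w_i+\frac12w(N)\mathbf 1[S=N]$.

If $S\ne N$, the second term of $f$ contributes to $\Delta^f$ only when $S=N-j$ and $j\in T$. In that case $w(N)\le w(S)+w(T)$. Hence, for all $S\neq N$,

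$$\Delta^f\le\tfrac32w(T)-\tfrac12w(S).$$

If $S=N$, then $\Delta^f\le-\frac12(n-|T|)\,w(N)$. This is at most $-\frac n4w(N)$ when $|T|<n/2$. By the claim, it is at most $c(T)-n\,w(N)$ when $|T|\ge n/2$.

By (9), every case satisfies $\Delta^f\le\frac32c(T)-c(S)/(4Q)$. Thus $4Qf$ is a $6Q$-smooth potential rule. ∎

### Proof of Theorem 5

Let $p$ be large, and put $\ell=\ln p-2\ln\ln p$ and $\Lambda=e^\ell=p/\ln^2p$. For a type $c(S)=w(S)^p$, write

$$X=w(S),\qquad Y=w(T),\qquad m(S)=\max_{i\in S}w_i .$$

The rule $w_i^p$ contributes $\sum_{i\in T}w_i^p-\sum_{i\in S}w_i^p\le Y^p-m(S)^p$ to $\Delta$, where $m(\emptyset)=0$.

**Lower bound for all designs.** Take unit weights and $s=\lceil p/\ln p\rceil\le n$. Lemma 6 gives $\alpha(c)\ge s^p/(e\,s!)\ge s^{p-s}/e$. Since $s\ln s=(1+o(1))p$, the $p$-th root of this bound is $(1+o(1))\,p/(e\ln p)$.

**Lower bound for stable designs.** For each ordered tuple $(i_1,\dots,i_p)$ of distinct agents, take the type with $w_{i_j}=((j+1)!)^{1/p}$ and all other weights equal to 1. These types form a finite subfamily of $\mathcal W_p$.

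Given $\nu$, choose a tuple along which $\nu$ is nondecreasing. Corollary 1 gives $\mathbb E\,c(T)\le p^2$ and $\mathbb E\,c(S)\ge(\sum_jw_{i_j}/w_{i_p})^p$. Moreover,

$$\sum_{j=1}^p\frac{w_{i_j}}{w_{i_p}}\ge\sum_{l=0}^{p-1}(p+1)^{-l/p}=\frac{1-1/(p+1)}{1-(p+1)^{-1/p}}\ge\frac p{p+1}\cdot\frac p{\ln(p+1)} .$$

By Theorem 2,

$$\mathrm{PoA}^{\rm st}(\mathcal W_p)\ge\frac1{ep^2}\Big(\frac p{\ln(p+1)}\Big)^p.$$

**Upper bound for stable designs.** Put $\xi=\ell/p$ and $A=(1+1/\xi)^p$. Let $f$ be the rule of the potential

$$\Phi(S)=w(S)^p+A\sum_{i\in S}w_i^p .$$

Potentials of this form, with other coefficients, are used for scheduling in [17]. Since $t\mapsto(X+t)^p-X^p$ is increasing and superadditive,

$$\Delta^f+X^p\le(X+Y)^p+AY^p-A\,m(S)^p-E,\qquad E=\sum_{i\in S\setminus T}\big[X^p-(X-w_i)^p\big]\ge0 .$$

We absorb the term $(X+Y)^p$ in each of three cases.

- If $Y\ge\xi X$, then $(X+Y)^p\le AY^p$.
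- If $Y<\xi X$ and $m(S)\ge\xi X$, then $(X+Y)^p\le(1+\xi)^pX^p\le A\,m(S)^p$.
- If $Y<\xi X$ and $m(S)<\xi X$, then $(X+Y)^p\le\Lambda X^p$. Concavity of $t\mapsto X^p-(X-t)^p$ and $w(S\setminus T)\ge(1-\xi)X$ give
$$E\ge\frac{(1-\xi)\big(1-(1-\xi)^p\big)}{\xi}X^p=(1-o(1))\frac p{\ln p}X^p\ge\Lambda X^p.$$

Thus $f$ is $2A$-smooth, and $(2A)^{1/p}=(1+o(1))\,p/\ln p$.

**Upper bound for all designs.** For $x\ge0$, define

$$\psi(x)=\sup_{t\ge0}\,(x+t)^{p-1}e^{-\ell t}.$$

This function is nondecreasing. Directly from the definition,

- (a) $\psi(x)\ge x^{p-1}$;
- (b) $\psi(x-d)\ge e^{-\ell d}\psi(x)$ for $0\le d\le x$;
- (c) $\psi(yx)\le y^{p-1}\psi(x)$ for $y\ge1$;
- (d) $\psi(x)\le e^{\ell x}\,(p/(e\ell))^{p-1}$.

Let $\Psi(R)=m(R)^{p-1}\psi\big(w(R)/m(R)\big)$, with $\Psi(\emptyset)=0$, and let $B=4\psi(6\Lambda)$. Consider the rule

$$f(i,S)=B\,w_i^p+w_i\,\Psi(S-i).$$

We show that

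$$\Delta^f(S,T)\le2BY^p-\frac{X^p}{2\Lambda}. \tag{10}$$

This is immediate for $S=\emptyset$. Otherwise, all terms are homogeneous of degree $p$ in $w$, so we may assume $m(S)=1$.

Fix a heaviest agent $h\in S$. For $i\in S-h$ we have $m(S-i)=1$ and $w_i\le1$, so (b) gives $\Psi(S-i)\ge\psi(X)/\Lambda$. Therefore

$$\Delta^f\le B(Y^p-1)+\psi(X)\Big[Y-\frac{\max\{X-Y-1,\,0\}}{\Lambda}\Big].$$

Let $V=\max\{Y,1\}$. If $X\ge6\Lambda V$, the bracket is at most $X/(6\Lambda)-2X/(3\Lambda)=-X/(2\Lambda)$, and (10) follows from (a). If $X<6\Lambda V$, then (a) and (c) give

$$\psi(X)\,Y+\frac{X^p}{2\Lambda}\le4V\psi(6\Lambda V)\le BV^p\le B(Y^p+1),$$

and (10) follows again.

Hence $2\Lambda f$ is $\alpha$-smooth with $\alpha=16\Lambda\,\psi(6\Lambda)$. By (d) and $\ell\Lambda\le p/\ln p$, we have $\alpha^{1/p}\le(1+o(1))\,p/(e\ln p)$. None of the four bounds depends on $n\ge p$. ∎
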